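# Bandit Regret against Non-oblivious Adversaries as a Function of the Arms' Cumulative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial bandit game with $K$ arms, $n\ge K$ rounds and rewards in $[0,1]$. Classical first-order regret bounds scale with the cumulative reward of the optimal arm. We ask for the best bound in terms of the cumulative rewards of all the arms.

Suppose that the $k$-th largest cumulative reward is at most $\Gamma_k$, and that the adversary may be non-oblivious. Up to universal constant factors and an additive $O(K\log^2 n)$, we show that the minimax pseudo-regret and the minimax expected regret are respectively
$$\sum_{k=2}^K\sqrt{\frac{\Gamma_k}{k}}\qquad\text{and}\qquad \int_0^{\sigma_2}\sqrt{\log\#\{k:\sigma_k\ge u\}}\,du,\quad\text{where }\sigma_k^2=\sum_{j=1}^K\min(\Gamma_j,\Gamma_k).$$
Neither quantity depends on $\Gamma_1$. Each upper bound is attained, for all $\Gamma$ at once, by a forecaster that knows only $n$ and $K$. The lower bounds use adversaries that discard arms progressively while controlling the forecaster's posterior distribution. We do not determine the corresponding rate for oblivious adversaries.

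**Keywords:** adversarial bandits, lower bound, minimax rate, first-order regret bound, non-oblivious adversary, entropy integral.

## 1. Introduction

We first describe the game and the quantities in which our bounds are expressed. We then review earlier results and state ours.

### 1.1 The Bandit Game

Let $n\ge K\ge2$. In round $t=1,\dots,n$, the forecaster draws an arm $I_t$ from a distribution $p_t$ on $\{1,\dots,K\}$, while the adversary picks $g_t\in[0,1]^K$. The forecaster earns $g_{I_t,t}$ and observes nothing else.

Unless stated otherwise, the adversary is non-oblivious: $g_t$ may depend on $I_1,\dots,I_{t-1}$ and on private randomness. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 1.2 Regret and Pseudo-regret

Write $G_{i,t}=\sum_{s\le t}g_{i,s}$ and $S_t=\sum_{s\le t}g_{I_s,s}$. The regret and the pseudo-regret are
$$R_n=\max_iG_{i,n}-S_n,\qquad \overline R_n=\max_i\mathbb E\,(G_{i,n}-S_n).$$
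They satisfy $\overline R_n\le\mathbb ER_n$.

### 1.3 Reward Profiles

A *profile* is a vector $\Gamma$ with $n\ge\Gamma_1\ge\dots\ge\Gamma_K\ge0$. The realized profile $G=(G_{(1)},\dots,G_{(K)})$ is the nonincreasing rearrangement of $(G_{i,n})_i$, and $G_{\max}=G_{(1)}$. An adversary is *$\Gamma$-bounded* if, against every forecaster, almost surely $G_{(k)}\le\Gamma_k$ for all $k$.

For a profile $\Gamma$, set
$$\sigma_k^2=\sum_{j=1}^K\min(\Gamma_j,\Gamma_k)=k\Gamma_k+\sum_{j>k}\Gamma_j,\qquad \mathcal N(u)=\#\{k:\sigma_k\ge u\}.$$
We use two functionals. The first is $\mathcal L(\Gamma)=\sum_{k=2}^K\sqrt{\Gamma_k/k}$. The second is
$$\mathcal D(\Gamma)=\int_0^{\sigma_2}\sqrt{\log\mathcal N(u)}\,du=\sum_{k=2}^K\sigma_k\Big(\sqrt{\log k}-\sqrt{\log(k-1)}\Big).\tag{1}$$
Both are nondecreasing in $\Gamma$, and neither involves $\Gamma_1$. They satisfy
$$\mathcal L\le2\sqrt{K\Gamma_2},\qquad \mathcal D\le\sigma_2\sqrt{\log K},\qquad \sigma_2^2\le\min\Big(K\Gamma_2,\;2\sum_{k\ge2}\Gamma_k\Big).\tag{2}$$

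### 1.4 Known Regret Bounds

Auer et al. (2002) obtained a bound of order $\sqrt{KG_{\max}\log K}$. Audibert and Bubeck (2010, Section 6), given the order of $G_{\max}$, obtained $\sqrt{KG_{\max}}$ against deterministic adversaries with their Implicitly Normalized Forecaster (INF). They also obtained $\sqrt{KG_{\max}\log K}$ with high probability against any adversary. For oblivious adversaries, Guan and Xu (2026) removed the need to know the reward scale.

Following work of Kwon and Perchet (2016) on sparse rewards, Bubeck et al. (2018) proved a bound of order $\sqrt{L\log K}+K\log n$ for fixed reward sequences with $\sum_{i,t}g_{i,t}^2\le L$. For binary rewards, this is a bound in terms of $\sum_kG_{(k)}$. For small real rewards it is not comparable with first-order bounds. For games with small losses, see Gerchinovitz and Lattimore (2016) and Zhang (2026).

Audibert and Bubeck (2010, Remark 14) conjectured that non-oblivious adversaries can force an expected regret of order $\sqrt{nK\log K}$. Bacchiocchi et al. (2026) proved, for long horizons, that a regret of this order can be forced with constant probability. This corresponds to the constant profile, and we do not claim the appearance of $\log K$ in that case as new.

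### 1.5 Contributions of This Work

Each bound above depends on a single summary of the rewards. We determine the dependence on the whole profile.

**Theorem 1 (Minimax rates for a given profile)** *Let $n\ge K\ge2$ and let $\Gamma$ be a profile. With the infimum over forecasters and the supremum over $\Gamma$-bounded non-oblivious adversaries,*
$$c\,\mathcal L(\Gamma)-CK\;\le\;\inf\sup\overline R_n\;\le\;C\,\mathcal L(\Gamma)+CK\log^2n,$$
$$c\,\mathcal D(\Gamma)-CK\log K\;\le\;\inf\sup\mathbb ER_n\;\le\;C\,\mathcal D(\Gamma)+CK\log^2n.$$
*In each line, the upper bound is attained by a forecaster that does not depend on $\Gamma$.*

The theorem shows how far first-order bounds can be improved. If $F$ is nondecreasing and some forecaster has $\mathbb ER_n\le\mathbb EF(G)$ against all adversaries, then $F\ge c\mathcal D-CK\log K$ at every profile. The same holds for the pseudo-regret with $\mathcal L$.

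By (2), the reward of the optimal arm can be replaced in the classical bounds by that of the second best arm, at the price of the additive term. Table 1 gives finer examples.

| Profile $\Gamma_k$ | $\mathcal L$ (pseudo-regret) | $\mathcal D$ (expected regret) |
|---|---|---|
| $\Gamma_1=n$, and $\Gamma_k=g$ for $k\ge2$ | $\sqrt{gK}$ | $\sqrt{gK\log K}$ |
| $gk^{-\alpha}$, $0\le\alpha<1$ | $\sqrt{gK^{1-\alpha}}$ | $\sqrt{gK^{1-\alpha}\log K}$ |
| $g/k$ | $\sqrt g\,\log K$ | $\sqrt g\,\log K$ |
| $gk^{-\alpha}$, $\alpha>1$ | $\sqrt g$ | $\sqrt g$ |
| $g/\max\big(k,Ke^{-\sqrt{\log K}}\big)$ | $\sqrt g\,(\log K)^{1/2}$ | $\sqrt g\,(\log K)^{3/4}$ |

Table 1: Orders of the two functionals, with constants depending on $\alpha$. They are the minimax rates against non-oblivious adversaries once they exceed $CK\log^2n$.

Our lower bounds do not follow from restricting the game to its hardest set of $k$ arms. That gives at most the order $\max_{k\ge2}\sqrt{k\Gamma_k\log k}$, which is smaller than $\mathcal D$ by an unbounded factor in the third and fifth rows.

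The functional $\mathcal D$ has the form of the entropy integral of Dudley (1967). Such integrals usually appear as upper bounds on the regret, as in Cesa-Bianchi and Lugosi (1999). Here it is also a lower bound, because the adversary can decide at each scale which arms continue to the next.

### 1.6 Outline

Section 2 describes a screening device shared by our two forecasters. Section 3 treats the pseudo-regret and Section 4 the expected regret. Theorem 1 follows from Theorems 4, 5, 7 and 8 and the monotonicity of $\mathcal L$ and $\mathcal D$. Appendix A analyzes the screening, Appendix B proves the lower bounds, and Appendix C proves the upper bounds.

## 2. The Screened Forecaster

The forecaster has no regret against an arm whose cumulative reward is below its own. A crude estimate is enough to certify this, so accurate estimation can be reserved for the remaining arms. Figure 1 implements this idea.

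> **Parameters:** $\lambda=32\log n$, $x_0=8K\lambda$, and the grid $\mathcal X=\{2^\ell x_0:\ell=0,1,\dots\}$.
>
> In round $t$:
>
> 1. The *level* $x_t$ is the largest element of $\mathcal X$ not exceeding $x_0+S_{t-1}$.
> 2. The set of *active* arms is $A_t=\{j:\widehat G_{j,t-1}\ge x_t/4\}$, where $\widehat G_{j,t}=\sum_{s\le t}g_{j,s}\mathbb 1_{I_s=j}/p_{j,s}$.
> 3. If $|A_t|\ge2$, the round is *contested*. An inner rule supplies a distribution $\pi_t$ and nonnegative exploration rates $e_{j,t}$, both supported on $A_t$, with $\sum_je_{j,t}\le1/4$.
> 4. Otherwise $e_t=0$, and $\pi_t$ is the point mass on the active arm, or is uniform if $A_t=\emptyset$.
> 5. With $\gamma_t=\sum_je_{j,t}+K\lambda/x_t$, draw $I_t$ from
> $$p_{j,t}=(1-\gamma_t)\pi_{j,t}+e_{j,t}+\lambda/x_t.$$

Figure 1: The screened forecaster.

The level never decreases, $A_1=\emptyset$, and $A_t$ can only grow while the level is constant. Since $\gamma_t\le1/2$, we have $1/(1-\gamma_t)\le1+2\gamma_t$.

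The forecaster earns at most $x+1$ at level $x$. Since $x_t\le x_0+n\le nx_0$, there are at most $1+\log_2n$ possible levels. Therefore
$$\sum_{t:\,x_t=x}g_{I_t,t}\le2x,\qquad \sum_{t=1}^n\frac{K\lambda}{x_t}\,g_{I_t,t}\le\Xi:=4K\lambda\log_2n.\tag{3}$$

**Lemma 2 (Screening)** *For any inner rule and any adversary, there is an event $\mathcal E$ of probability at least $1-3n^{-2}$ on which the following hold.*

*(a) If $j\in A_t$, then $G_{j,n}\ge x_t/16$.*

*(b) Let $i$ be any arm, $\tau$ the last round in which it is inactive, and $\tau'$ the first round of level $x_\tau$. For both $s=\tau'$ and $s=\tau+1$,*
$$G_{i,n}-S_n\le11\,\Xi+\sum_{t\ge s,\ t\text{ contested}}\big(g_{i,t}\mathbb 1_{i\in A_t}-g_{I_t,t}\big).$$

In contested rounds, both inner rules use the biased estimate of Audibert and Bubeck (2010):
$$v_{j,t}=-\frac{\mathbb 1_{I_t=j}}{\beta}\log\Big(1-\frac{\beta g_{j,t}}{p_{j,t}}\Big),\qquad j\in A_t,\quad 0<\beta\le e_{j,t}.\tag{4}$$
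Let $\mathbb E_t$ denote expectation given the adversary's randomness and $I_1,\dots,I_{t-1}$. The next lemma is their supermartingale argument.

**Lemma 3 (Deviations of the estimate)** *Let an arm $j$ and a value $\beta$ be determined at a stopping time. Consider a predictable set of later rounds in which $v_{j,t}$ is defined with this $\beta$. Let $Y\ge0$ be the largest partial sum of $g_{j,t}-v_{j,t}$ along these rounds, the empty sum included. Then, conditionally on the past at the stopping time, $\mathbb P(\beta Y>z)\le e^{-z}$ for all $z\geq 0$.*

**Proof** We have $\mathbb E_te^{-\beta v_{j,t}}=1-\beta g_{j,t}\le e^{-\beta g_{j,t}}$. So the exponential of $\beta$ times the partial sum is a nonnegative supermartingale started at 1. The maximal inequality gives the result. ∎

## 3. Bounds on the Pseudo-regret

The first inner rule is a version of Poly INF that accepts new arms. It is restarted at every level.

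At level $x$, number the arms $r=1,2,\dots$ in the order in which they become active at this level, breaking ties arbitrarily. The arm $j$ with number $r$ uses $\beta_j=1/\sqrt{rx}$ in (4). Its score $V_j$ starts at $-\sqrt{(r-1)x}$ and increases by $v_{j,t}$ after each contested round. In a contested round,
$$\pi_{j,t}=\frac{x}{(\zeta-V_j)^2},\qquad e_{j,t}=\beta_j+\frac1{\zeta-V_j},\qquad j\in A_t,$$
where $\zeta>\max_{j\in A_t}V_j$ is the unique number making $\pi_t$ a distribution.

Since $1/(\zeta-V_j)=\sqrt{\pi_{j,t}/x}$, the Cauchy–Schwarz inequality gives
$$\sum_je_{j,t}\le3\sqrt{|A_t|/x}\le3/\sqrt{8\lambda}\le1/4.\tag{5}$$

**Theorem 4 (Screened Poly INF)** *Against any adversary, this forecaster satisfies*
$$\overline R_n\le C\,\mathbb E\mathcal L(G)+CK\log^2n.$$

**Theorem 5 (Lower bound on the pseudo-regret)** *For every profile $\Gamma$ and every forecaster, some $\Gamma$-bounded non-oblivious adversary forces*
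$$\overline R_n\ge c\,\mathcal L(\Gamma)-CK.$$

The adversary favours one hidden arm over a sequence of stages. After each stage it discards seven eighths of the remaining arms, in such a way that the posterior distribution of the favoured arm becomes exactly uniform again. The forecaster therefore pays the full price of every stage.

**Remark 6** Against an oblivious adversary we may condition on the rewards, so the bound of Theorem 4 also holds for $\mathbb ER_n$. The proof of Theorem 5 needs to see the forecaster's draws, and we do not claim that $\mathcal L$ is the oblivious minimax rate.

## 4. Bounds on the Expected Regret

For the expected regret, restarting at every level would require a new union bound over the arms at each level. The second inner rule instead groups levels into phases.

Say that the *pair* $(j,x)$ *appears* in round $t$ if the round is contested, $x_t=x$ and $j\in A_t$. Let $q_t$ be the sum of the levels of all distinct pairs that have appeared up to round $t$. The *phase* $q\in\mathcal X$ consists of the contested rounds with $q/2<q_t\le q$. If it is nonempty and its first round has level $y$, set
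$$M_q=q/y,\qquad \eta_q=\sqrt{(\log M_q)/q}.$$
The number $M_q$ is a power of two. In contested rounds $2x_t\le q_t\le2Kx_t$, so $2\le M_q<4K$. The levels of the pairs appearing in phase $q$ are at least $y$ and sum to at most $q$. Hence there are at most $M_q$ such pairs.

All weights $w_j$ are zero when a phase starts. Each round of phase $q$ proceeds as follows.

1. For every pair $(j,x_t)$ appearing for the first time in this phase, add 1 to $w_j$.
2. For $j\in A_t$, use $\pi_{j,t}=w_j/\sum_{l\in A_t}w_l$ and $e_{j,t}=\eta_q$.
3. After the draw, compute (4) with $\beta=\eta_q$. For $j\in A_t$, multiply $w_j$ by
$$e^{\eta_qv_{j,t}}\Big/\sum_{l\in A_t}\pi_{l,t}e^{\eta_qv_{l,t}}.$$

Step 3 preserves the total weight, as in the specialists framework of Freund et al. (1997). Since $|A_t|\le\min(K,q/x_t)$, we have $\sum_je_{j,t}\le\sqrt{K\log(4K)/x_0}\le1/4$, as required.

**Theorem 7 (Screened exponential weights)** *Against any adversary, this forecaster satisfies*
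$$\mathbb ER_n\le C\,\mathbb E\mathcal D(G)+CK\log^2n.$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta-3n^{-2}$,*
$$R_n\le C\,\mathcal D(G)+C\sigma_2(G)\log\frac{4\log_2n}{\delta}+CK\log^2n.$$

**Theorem 8 (Lower bound on the expected regret)** *For every profile $\Gamma$ and every forecaster, some $\Gamma$-bounded non-oblivious adversary forces*
$$\mathbb ER_n\ge c\,\mathcal D(\Gamma)-CK\log K.$$

Here the adversary favours many arms at once. It handicaps the others so that the rewards observed from the remaining arms are exactly fair coin flips. Hiding the advantage makes the favoured set shrink, and a potential function controls how fast. The surviving arms then take part in the same construction at the next scale.

The additive term in Theorem 7 cannot be reduced in general.

**Proposition 9 (The additive term)** *For all sufficiently large $K$ and $n=\lceil K^{3/2}\rceil$, there is a non-oblivious adversary against which every forecaster has*
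$$\mathbb E\mathcal D(G)\le K\qquad\text{and}\qquad\mathbb ER_n\ge cK\log^2n.$$

## Appendix A. Proof of the Screening Lemma

We use the inequalities $e^z\le1+2z$ and $e^{-z}\le1-z/2$, valid for $z\in[0,1]$.

**First step: Accuracy of the estimates.**

Fix an arm $j$ and a possible level $x$. The variable
$$z_t=\frac\lambda x\,\frac{g_{j,t}\mathbb 1_{I_t=j}}{p_{j,t}}\,\mathbb 1_{x_t\le x}$$
lies in $[0,1]$, and $\mathbb E_tz_t=(\lambda/x)g_{j,t}\mathbb 1_{x_t\le x}$. Hence $\exp\sum_{s\le t}(z_s-2\mathbb E_sz_s)$ and $\exp\sum_{s\le t}(\tfrac12\mathbb E_sz_s-z_s)$ are supermartingales. Each ever exceeds $e^{\lambda/8}=n^4$ with probability at most $n^{-4}$.

There are at most $n^2$ choices of $(j,x)$. So with probability at least $1-2n^{-2}$, for all $j$ and $t$,
$$\widehat G_{j,t-1}\le2G_{j,t-1}+x_t/8,\qquad G_{j,t-1}\le2\widehat G_{j,t-1}+x_t/4.$$
The first inequality gives (a). The second gives
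$$j\notin A_t\quad\Longrightarrow\quad G_{j,t}\le\tfrac34x_t+1\le x_t.\tag{6}$$

**Second step: Rounds with one active arm.**

Let $B$ be the sum of $g_{j,t}\mathbb 1_{I_t\ne j}$ over all $t$ and $j$ such that $A_t=\{j\}$. In such a round, write $g=g_{j,t}$ and $\rho=K\lambda/x_t\le1/8$. Since $p_{j,t}\ge1-\rho$,
$$\mathbb E_t\exp\big(g\mathbb 1_{I_t\ne j}-8\rho g\mathbb 1_{I_t=j}\big)\le1+2\rho g-\tfrac78\cdot4\rho g\le1.$$
By Markov's inequality and (3), with probability at least $1-n^{-2}$ we have $B\le8\Xi+2\log n\le9\Xi$. Let $\mathcal E$ be the intersection of this event with that of the first step.

**Third step: Proof of (b).**

For both values of $s$, (6) gives $G_{i,\tau}\le x_\tau\le x_0+S_{s-1}$. Arm $i$ is active after round $\tau$, so
$$G_{i,n}-S_n\le x_0+\sum_{t\ge s}\big(g_{i,t}\mathbb 1_{i\in A_t}-g_{I_t,t}\big).$$
The uncontested rounds contribute at most $B\le9\Xi$, and $x_0\le2\Xi$. ∎

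## Appendix B. Lower Bounds

Rounding the entries of $\Gamma$ down decreases $\mathcal L$ by at most $2\sqrt K$ and $\mathcal D$ by at most $\sqrt{K\log K}$. We may therefore assume that $\Gamma$ has integer entries. Put $\Gamma_k=0$ for $k>K$, and
$$N(t)=\#\{k:\Gamma_k\ge t\},\qquad t=1,\dots,n.$$

The adversaries in Sections B.1 and B.2 maintain a *pool* of arms that only shrinks. Arms outside the pool receive zero. In every round $t$ with a nonzero reward, the pool has at most $N(t)$ elements.

Such an adversary is $\Gamma$-bounded. Indeed, suppose that $k$ arms have cumulative reward above $\Gamma_k$. Each receives a nonzero reward after round $\Gamma_k$. So all $k$ are in the pool at the first round $t>\Gamma_k$ with a nonzero reward. This contradicts $N(t)<k$.

The *public history* consists of the forecaster's random seed, its draws, the rewards it has observed, and the pools used so far.

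### B.1 Proof of Theorem 5

Within a stage we use the hidden-arm construction of Auer et al. (2002), with a bonus that can be switched off. Switching off a bonus in reaction to the forecaster's draws also appears in Bacchiocchi et al. (2026). The third step is a splitting of the posterior in the sense of Aumann and Maschler (1995).

**First step: Definitions.**

For the integers $s\ge0$ with $k_s:=2\cdot8^s\le K$, let $d_s=\Gamma_{k_s}-\Gamma_{8k_s}$. Stage $s$ occupies the rounds $\Gamma_{8k_s}<t\le\Gamma_{k_s}$, so the stages are played in decreasing order of $s$. Its pool has $k_s\le N(t)$ arms. All rewards after stage 0 are zero.

The first pool is arbitrary, and a hidden arm $J$ is drawn uniformly from it. We maintain the following invariant: *at the start of each stage, given the public history, $J$ is uniform on the pool.*

Consider a stage with $k$ arms and $d$ rounds. Put $\theta=\frac1{16}\sqrt{k/d}$ if $d\ge k$, and $\theta=0$ otherwise. Each pool arm carries a number $\Lambda_i$, initially 1, and is called *fresh* while $\Lambda_i\in[1/2,2]$.

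In each round the pool arms receive independent Bernoulli rewards of mean $1/2$, except that $J$ has mean $1/2+\theta$ if it is fresh. If $I_t$ is a fresh pool arm, then $\Lambda_{I_t}$ is multiplied by $1+2\theta(2g_{I_t,t}-1)$. Since $\theta\le1/16$, we always have $7/16\le\Lambda_i\le9/4$.

**Second step: The regret of one stage.**

Condition on the public history at the start of the stage. Let $\mathbb P_0$ be the law of the stage when all pool arms have mean $1/2$. Then $\Lambda_i$ is the likelihood ratio of the observations under $J=i$ with respect to $\mathbb P_0$.

Under $\mathbb P_0$ each $\Lambda_i$ is a martingale. In each round at most one of them moves, and by at most $4\theta$. Thus, throughout the stage,
$$\mathbb E_0\sum_i(\Lambda_i-1)^2\le16d\theta^2\le k/16.$$
An arm that is not fresh has $(\Lambda_i-1)^2>1/4$. So the $\mathbb P_0$-expected number of fresh arms is at least $3k/4$. Using the values of $\Lambda_i$ before round $t$, and $k\ge2$,
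$$\mathbb E(g_{J,t}-g_{I_t,t})\ge\frac\theta k\sum_i\mathbb E_0\big[\Lambda_i\mathbb 1_{i\text{ fresh}}\mathbb 1_{I_t\ne i}\big]\ge\frac{\theta}{2k}\Big(\frac{3k}4-1\Big)\ge\frac\theta8.$$
Whether or not $d\ge k$, the stage contributes at least $(\sqrt{kd}-k)/128$ to $\mathbb E(G_{J,n}-S_n)$.

**Third step: Restoring uniformity.**

At the end of a stage other than the last, the posterior of $J$ is $\mu_i=\Lambda_i/\sum_j\Lambda_j\le8/k$. With $k'=k/8$, the vector $(k'\mu_i)_i$ belongs to the polytope $\{a\in[0,1]^k:\sum_ia_i=k'\}$. The vertices of this polytope are the indicator vectors of the $k'$-element sets. So there is a distribution $\nu$ on $k'$-element subsets of the pool under which arm $i$ is included with probability $k'\mu_i$.

The adversary draws the next pool from $\nu$ conditioned on containing $J$. For any $k'$-element subset $b$ and any $i\in b$,
$$\mathbb P(J=i,\ \text{next pool}=b\mid\text{public history})=\mu_i\,\frac{\nu(b)}{k'\mu_i}=\frac{\nu(b)}{k'}.$$
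This does not depend on $i$, which proves the invariant.

**Fourth step: Summing over the stages.**

Since $\Gamma_{k_s}=\sum_{r\ge s}d_r$,
$$\mathcal L(\Gamma)\le\sum_s2\sqrt{8k_s\Gamma_{k_s}}\le2\sqrt8\sum_r\sqrt{d_r}\sum_{s\le r}\sqrt{k_s}\le9\sum_r\sqrt{k_rd_r}.$$
Also $\sum_sk_s\le2K$. Hence
$$\mathbb E(G_{J,n}-S_n)\ge\frac{\mathcal L(\Gamma)/9-2K}{128}.$$
For some $i$, the same bound holds conditionally on $J=i$. The adversary with $J$ fixed to this value proves the theorem. ∎

### B.2 Proof of Theorem 8

The following lemma handles one scale.

**Lemma 10 (One block)** *Let $k\ge2^{16}$ be a perfect square. Consider a block of $d\ge1$ rounds and integers $N_1\ge\dots\ge N_d\ge k$ whose sum $Q$ satisfies $\sqrt{Q\log k}\ge N_1\log k$. Starting from a pool of at least $N_1$ arms, an adversary can use a pool of size $N_t$ in round $t$ of the block, and then retain $\sqrt k$ arms, in such a way that for every forecaster:*

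- *the forecaster's expected reward in the block is at most $d/2$;*
- *the smallest block reward among the retained arms has expectation at least $d/2+\frac1{40}\sqrt{Q\log k}$.*

**Proof**

**First step: Definitions.**

Set
$$\theta_t=\frac{N_t}{10}\sqrt{\frac{\log k}{Q}},\qquad \alpha=\sum_{t=1}^d\theta_t=\frac1{10}\sqrt{Q\log k}.$$
The assumption on $Q$ gives $\theta_t\le1/10$ and $\alpha\ge8$. Let
$$\phi(a)=2a-1-\log(2a),$$
which is nonnegative and vanishes at $a=1/2$.

At the start, each pool arm is secretly *marked* with probability $1/2$, independently, and is given the number $a_i=1/2$. Round $t$ has three parts.

1. Shrink the pool to $N_t$ arms, keeping those with the smallest $\phi(a_i)$. Break ties by index.
2. Draw one uniform variable $U_t$ on $[0,1]$. Each pool arm receives $g_{i,t}=\mathbb 1_{U_t\le m_i}$, where
$$m_i=\tfrac12+\theta_t\ \text{ if $i$ is marked},\qquad m_i=\tfrac12-\theta_t\frac{a_i}{1-a_i}\ \text{ otherwise}.$$
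3. If $i=I_t$ is in the pool, let $a'=a_i\big(1+2\theta_t(2g_{i,t}-1)\big)$ and replace $a_i$ by $\min(a',1/2)$. If $i$ is marked, it keeps its mark with probability $\min(a',1/2)/a'$.

We always have $0<a_i\le1/2$, so $m_i\ge1/2-\theta_t$. Marks are never created after the start.

At the end, retain $\sqrt k$ marked pool arms if there are that many. Otherwise retain any $\sqrt k$ pool arms, and call this event $F$.

**Second step: The forecaster sees fair coins.**

We claim that, given the public history, the marks are independent and arm $i$ is marked with probability $a_i$. This holds at the start. The shrinking in part 1 is determined by the public history, so it preserves the claim.

If a pool arm $i$ is drawn, its reward equals 1 with conditional probability
$$a_i\Big(\frac12+\theta_t\Big)+(1-a_i)\Big(\frac12-\theta_t\frac{a_i}{1-a_i}\Big)=\frac12.$$
The likelihood of this observation involves only the mark of $i$. So independence is preserved, and by Bayes' rule the posterior probability of this mark is $a'$. The random erasure in part 3 changes it to $\min(a',1/2)$. This proves the claim, and with it the first assertion of the lemma.

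**Third step: Many marks survive.**

Let $\bar\phi$ be the average of $\phi(a_i)$ over the pool. It starts at zero, and shrinking the pool does not increase it.

If a pool arm $i$ is drawn, then $a'$ equals $a_i(1\pm2\theta_t)$ with equal probabilities. Also $\phi(\min(a',1/2))\le\phi(a')$. Thus the expected increase of $\phi(a_i)$ is at most
$$-\tfrac12\log(1-4\theta_t^2)\le3\theta_t^2.$$
After round $d$, therefore,
$$\mathbb E\bar\phi\le\sum_t\frac{3\theta_t^2}{N_t}=\frac{3\log k}{100}.$$

By Markov's inequality, $\bar\phi\le\frac14\log k$ with probability at least $7/8$. Since $a\ge e^{-\phi(a)}/(2e)$, Jensen's inequality shows that on this event
$$\sum_{i\in\text{pool}}a_i\ge\frac{N_d\,e^{-\bar\phi}}{2e}\ge\frac{k^{3/4}}{2e}\ge2\sqrt k.$$
Given the public history before the final selection, the number of marked pool arms is a sum of independent Bernoulli variables with mean $\sum_{i\in\text{pool}}a_i$. On the event above, Chebyshev's inequality shows that it is below $\sqrt k$ with probability at most $2/\sqrt k\le1/8$. Hence $\mathbb P(F)\le1/4$.

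**Fourth step: The rewards of the retained arms.**

Let $X^\pm=\sum_t\mathbb 1_{U_t\le1/2\pm\theta_t}$. A retained arm that is still marked has earned exactly $X^+$. Every retained arm has earned at least $X^-$. So the smallest block reward among them is at least
$$X^+-(X^+-X^-)\mathbb 1_F.$$

We have $\mathbb EX^+=d/2+\alpha$. The variable $X^+-X^-$ has mean $2\alpha$ and variance at most $2\alpha$. Bounding its covariance with $\mathbb 1_F$ by Cauchy–Schwarz, and using $\alpha\ge8$,
$$\mathbb E\big[(X^+-X^-)\mathbb 1_F\big]\le2\alpha\,\mathbb P(F)+\tfrac12\sqrt{2\alpha}\le\tfrac34\alpha.$$
The expected smallest reward is thus at least $d/2+\alpha/4$. ∎

We now prove Theorem 8. Fix a forecaster, and let $\mathcal R\ge0$ be its largest expected regret over $\Gamma$-bounded adversaries.

**First step: Splitting the integral.**

Put $k_j=2^{2^j}$ for $j\ge0$. When $k_j\le K$, define
$$T_j=\{t:k_j\le N(t)<k_{j+1}\},\qquad Q_j=\sum_{t\in T_j}N(t),\qquad D_j=\sqrt{Q_j\log k_j}.$$
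The sets $T_j$ are intervals of rounds, occurring in decreasing order of $j$. We have
$$\sigma_{k_j}^2=\sum_{t\le\Gamma_{k_j}}N(t)=\sum_{l\ge j}Q_l.$$
Grouping the terms of (1) with $k_j\le k<k_{j+1}$ gives
$$\mathcal D(\Gamma)\le\sum_j\sigma_{k_j}\sqrt{2\log k_j}\le\sum_l\sqrt{Q_l}\sum_{j\le l}\sqrt{2\log k_j}\le5\sum_lD_l.\tag{7}$$

**Second step: The main terms.**

Call $j$ *usable* if $j\ge4$ and $D_j\ge K\log k_j$. Fix a parity. Apply Lemma 10, with $k=k_j$ and pool sizes $N(t)$, on each usable block $T_j$ of that parity. Give zero rewards in all other rounds.

The pools are large enough for this. The first block starts from all $K$ arms. Block $j$ leaves $k_{j-1}$ arms, while any later block has index at most $j-2$ and needs fewer than $k_{j-1}$ arms.

An arm in the final pool was retained in every block. So the expected regret is at least $\frac1{40}$ times the sum of $D_j$ over the blocks played. Adding the two parities,
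$$\sum_{j\text{ usable}}D_j\le80\,\mathcal R.$$

**Third step: The remaining terms.**

The indices $j\ge4$ that are not usable contribute at most $K\sum_j\log k_j\le2K\log K$.

For $j\le3$ we use $Q_j\le\sigma_2^2$. For every $k\ge2$,
$$\sqrt{k\Gamma_k}\le2\sum_{l=2}^k\sqrt{\Gamma_l/l}\le2\mathcal L.$$
Hence $\sigma_2^2\le2\sum_{k\ge2}\sqrt{k\Gamma_k}\sqrt{\Gamma_k/k}\le4\mathcal L^2$. By Theorem 5 and $\overline R_n\le\mathbb ER_n$,
$$\sum_{j\le3}D_j\le C\mathcal L\le C(\mathcal R+K).$$
Substituting the three estimates into (7) gives $\mathcal D(\Gamma)\le C(\mathcal R+K\log K)$. ∎

### B.3 Proof of Proposition 9

The adversary makes repeated attempts until one goes unnoticed, an idea used by Auer and Chiang (2016).

**First step: Definitions.**

There are $m=\lfloor\frac18\log K\rfloor$ blocks, of lengths $\ell_b=4^{b-1}\lceil K^{5/4}\rceil$ for $b=1,\dots,m$. They fit in $n$ rounds when $K$ is large. During the blocks, arm 1 receives $1/4$ per round.

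At the start of each block, every other arm is marked independently with probability $K^{-3/4}$. In round $t$, all marked arms receive the same fresh fair bit $X_t$, and unmarked arms other than arm 1 receive zero. A mark is erased when the forecaster collects a reward 1 from that arm. Once a mark survives a whole block, or the last block ends, all further rewards are zero.

Let $W$ be the total number of marks created, so that $\mathbb EW\le mK^{1/4}$. By (2) and Jensen's inequality, for large $K$,
$$\mathbb E\mathcal D(G)\le\sqrt{2n\,\mathbb EW\log K}\le K.$$

Let $T$ be the number of draws of arms other than arm 1 during the blocks played. The forecaster collects at most 1 per mark, so
$$R_n+W\ge T/4+(G_{\max}-G_{1,n})\ge0.\tag{8}$$

**Second step: Finding all the marks is expensive.**

Let $T_0=K(\log K)/32$, and consider a block that is played. Condition on the forecaster's seed and observations up to its end. The arms $i\ne1$ from which it collected no reward in the block are marked independently. Such an arm, drawn $T_i$ times in the block, is marked with probability at least $K^{-3/4}2^{-T_i}$.

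By Markov's inequality, more than $K/4$ marks are erased in the block with probability at most $4K^{-3/4}$. Suppose that this does not happen and that $\sum_{i\ne1}T_i\le T_0$. Then at least $K/4$ arms have yielded no reward and have $T_i\le\frac18\log K$. Each is marked with conditional probability at least $K^{-7/8}$. So the conditional probability that no mark survives is at most $\exp(-K^{1/8}/4)$.

**Third step: Conclusion.**

By a union bound over the blocks and Hoeffding's inequality, the following both hold with probability tending to one as $K\to\infty$, uniformly over forecasters:

- every block played has a surviving mark or more than $T_0$ draws of arms other than arm 1;
- the bits $X_t$ of each block $b$ sum to at least $2\ell_b/5$.

On this event, if a mark survives block $b$, then
$$G_{\max}-G_{1,n}\ge2\ell_b/5-\ell_b/3\ge K^{5/4}/15.$$
If no mark ever survives, then $T\ge mT_0$. By (8), for large $K$,
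$$\mathbb ER_n\ge\tfrac12\min\big(K^{5/4}/15,\;mT_0/4\big)-mK^{1/4}\ge cK\log^2n.\qquad∎$$

## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 4

Let $m_x$ be the largest size of the active set at level $x$, and let
$$H=\sum_{x:\,m_x\ge2}\sqrt{m_xx}.$$

**First step: One level.**

Fix $x$ with $m_x\ge2$. We use the potential associated with Poly INF (compare Audibert et al., 2011):
$$\Phi=\min_{z>\max_jV_j}\Big\{z+\sum_j\frac{x}{z-V_j}\Big\},$$
where $j$ ranges over the arms numbered so far. The minimizer is $\zeta$, and $\Phi\ge\max_jV_j$.

With only the first arm present, $\Phi=2\sqrt x$. That arm's score is nonnegative, so $\zeta>0$ at all times. Adding arm number $r\ge2$ therefore increases $\Phi$ by at most $\sqrt{x/(r-1)}$. The initial value and these increases total at most $4\sqrt{m_xx}$.

Scores change only in contested rounds where $j=I_t$ is active and $g=g_{j,t}>0$. Write $h=\zeta-V_j$ and $v=v_{j,t}$. From $-\log(1-z)\le z/(1-z)$ we get $v\le g/(p_{j,t}-\beta_jg)$. Therefore
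$$\frac1v-\frac1h\ge\frac{p_{j,t}-e_{j,t}}g\ge\frac{(1-\gamma_t)\pi_{j,t}}g>0.$$
In particular $v<h$, so $z=\zeta$ remains feasible. The potential increases by at most
$$\frac x{h-v}-\frac xh=\frac{\pi_{j,t}}{1/v-1/h}\le\frac{g}{1-\gamma_t}.$$

Every initial score is at least $-\sqrt{m_xx}$. For every arm $i$, summing over the contested rounds of level $x$ thus gives
$$\sum_tv_{i,t}\mathbb 1_{i\in A_t}\le5\sqrt{m_xx}+\sum_t(1+2\gamma_t)g_{I_t,t}.\tag{9}$$

**Second step: Summing over the levels.**

Fix an arm $i$. Let $Y_x$ be the positive part of $\sum(g_{i,t}-v_{i,t})$ over the contested rounds of level $x$ in which $i$ is active. Apply Lemma 3 from the first such round. As $1/\beta_i\le\sqrt{m_xx}$, we get $\mathbb E\sum_xY_x\le\mathbb EH$.

By (3) and (5), $\sum_t2\gamma_tg_{I_t,t}\le12H+2\Xi$. Lemma 2(b) with $s=\tau'$, together with (9), gives on $\mathcal E$
$$G_{i,n}-S_n\le13\,\Xi+17H+\sum_xY_x.$$
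The right-hand side is nonnegative, and $G_{i,n}-S_n\le n$ always. Hence $\overline R_n\le13\Xi+18\,\mathbb EH+3/n$.

**Third step: Comparison with $\mathcal L$.**

On $\mathcal E$, Lemma 2(a) shows that $m_x\ge k$ implies $x\le16G_{(k)}$. Also $\sqrt m\le2\sum_{k=2}^mk^{-1/2}$ for $m\ge2$. So on $\mathcal E$,
$$H\le2\sum_{k=2}^K\frac1{\sqrt k}\sum_{x\in\mathcal X,\ x\le16G_{(k)}}\sqrt x\le28\,\mathcal L(G).$$
In all cases $H\le4\sqrt{K(x_0+n)}$, so $\mathbb E[H\mathbb 1_{\mathcal E^c}]\le C$. Since $\Xi\le CK\log^2n$, the theorem follows. ∎

### C.2 Proof of Theorem 7

Sums over $q$ range over the nonempty phases. In this proof,
$$H=\sum_q\sqrt{q\log M_q}.$$

**First step: One phase.**

Write $\eta=\eta_q$ and $M=M_q$. The total weight never exceeds $M$. If $j=I_t$ is active, then $p_{j,t}-\eta g_{j,t}\ge(1-\gamma_t)\pi_{j,t}$, and the normalizing factor satisfies
$$\sum_{l\in A_t}\pi_{l,t}e^{\eta v_{l,t}}=1+\frac{\pi_{j,t}\,\eta g_{j,t}}{p_{j,t}-\eta g_{j,t}}\le\exp\Big(\frac{\eta g_{I_t,t}}{1-\gamma_t}\Big).$$
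If $I_t$ is inactive, this factor equals 1.

Suppose that a pair $(i,x)$ first appears in this phase in round $s$, and that $i$ stays active for the rest of the phase. Then $w_i\ge1$ in round $s$, and $w_i\le M$ at the end. Later additions only increase $w_i$. Summing over the rounds $t\ge s$ of the phase,
$$\sum_tv_{i,t}\le\frac{\log M}\eta+\sum_t(1+2\gamma_t)g_{I_t,t}.\tag{10}$$

For each $a\le M$, apply Lemma 3 to the arm of the $a$-th pair to appear in the phase. Use the rounds of the phase, from that appearance on, in which this arm is active. Call the resulting variable $Y_a$, with $Y_a=0$ if there is no such pair. By a union bound, the variable
$$Z_q=\big(\eta\max_aY_a-\log M\big)_+$$
satisfies $\mathbb P(Z_q>z)\le e^{-z}$, conditionally on the past at the start of the phase. Indexing by order of appearance is what allows a union bound over $M$ terms rather than over all $K$ arms.

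By (3), the sum of $|A_t|g_{I_t,t}$ over the phase is at most twice the sum of the levels of its pairs, hence at most $2q$. Recall that $(\log M)/\eta=\eta q=\sqrt{q\log M}$. Then (10) yields, over the same rounds,
$$\sum_t(g_{i,t}-g_{I_t,t})\le6\sqrt{q\log M}+\frac{Z_q}\eta+2\sum_t\frac{K\lambda}{x_t}g_{I_t,t}.\tag{11}$$

**Second step: Summing over the phases.**

Let $i$ be an optimal arm and $\tau$ the last round in which it is inactive. Consider a phase with rounds after $\tau$, and let $s$ be the first of them.

The pair $(i,x_s)$ appears in round $s$ for the first time in this phase. Indeed, an earlier appearance would be in a round $s'\le\tau$ with $x_{s'}=x_\tau=x_s$. That would give $i\in A_{s'}\subseteq A_\tau$, a contradiction.

So (11) applies to each such phase. By Lemma 2(b) with $s=\tau+1$ and by (3), on $\mathcal E$,
$$R_n\le13\,\Xi+6H+\sum_qZ_q/\eta_q.\tag{12}$$

**Third step: Comparison with $\mathcal D$.**

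We work on $\mathcal E$, with $\sigma_k$ and $\mathcal N$ computed from the realized profile. A contested round has at least two active arms. By Lemma 2(a), every pair $(j,x)$ that appears therefore has $x\le16\min(G_{j,n},G_{(2)})$.

Let $t$ be the first round of phase $q$, and $y=x_t$. Summing a geometric series for each arm,
$$q<2q_t\le4\sum_{j=1}^K\min\big(y,\;16G_{(j)},\;16G_{(2)}\big).$$
Consequently
$$q\le64\sigma_2^2,\qquad\text{and}\qquad q\le4ky+64\sigma_k^2\quad\text{for all }k\le K.\tag{13}$$

Take $k=\max(2,M_q/8)$. This is an integer with $k\le K$ and $M_q\le k^4$. If $k>2$, then $4ky=q/2$. In either case (13) gives $q\le128\sigma_k^2$. So $u_q=\sqrt q/12$ satisfies
$$u_q\le\sigma_k\le\sigma_2,\qquad \log M_q\le4\log\mathcal N(u_q).$$
The intervals $(u_q/\sqrt2,u_q]$ are disjoint and $\mathcal N$ is nonincreasing. Hence
$$H\le24\sum_qu_q\sqrt{\log\mathcal N(u_q)}\le\frac{24}{1-2^{-1/2}}\,\mathcal D(G)\le82\,\mathcal D(G).\tag{14}$$

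**Fourth step: Conclusion.**

The value $\eta_q$ is known at the start of phase $q$, and $1/\eta_q\le2\sqrt{q\log M_q}$. Thus $\mathbb E\sum_qZ_q/\eta_q\le2\,\mathbb EH$, and (12) gives
$$\mathbb ER_n\le13\,\Xi+8\,\mathbb EH+3/n.$$
In all cases $q<4K(x_0+n)$ and $M_q<4K$, so $H\le Cn\log n$ and $\mathbb E[H\mathbb 1_{\mathcal E^c}]\le C$. Together with (14), this proves the first inequality of the theorem.

For the second, there are at most $4\log_2n$ possible values of $q$. With probability at least $1-\delta$, all $Z_q$ are therefore at most $\log\big((4\log_2n)/\delta\big)$. On $\mathcal E$, (13) gives $\sum_q1/\eta_q\le C\sigma_2$. Substituting these bounds and (14) into (12) completes the proof. ∎
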